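# Log-GARCH models with an unknown mean: rate-$n$ estimation and the failure of demeaning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimation and testing theory of the asymmetric, scale-stable Log-GARCH($p,q$) model treats the mean of the returns as known. We show that this mean is not a regular parameter. The joint Gaussian quasi-maximum likelihood estimator recovers it at rate $n$, with a limit law given by the minimizer of a singular Poisson sum. The rate is optimal for Gaussian innovations. The volatility estimates and the Lagrange multiplier and portmanteau tests then behave as if the mean were known. Subtracting the sample mean has the opposite effect. In first-order models with coefficients of the size found in practice, it slows the volatility estimates to the rate $\sqrt n/\log^2n$, creates a spurious leverage effect, and makes the Lagrange multiplier test reject the true model with probability tending to one.

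---

A model for financial returns should not depend on conventions of measurement. This led Francq, Wintenberger and Zakoïan (2016) (FWZ) to the asymmetric and stable by scaling Log-GARCH (AS-Log-GARCH) model, whose form survives a change of unit. With $h_t=\log\sigma_t^2$ and iid innovations $\eta_t$, it reads

$$\epsilon_t=\sigma_t\eta_t,\qquad h_t=\omega+\sum_{i=1}^q a_i'G(\epsilon_{t-i})+\sum_{j=1}^p\beta_jh_{t-j},\tag{0.1}$$

where $a_i=(\omega_{i-},\alpha_{i+},\alpha_{i-})'$ and

$$G(x)=(1_{\{x<0\}},\ 1_{\{x>0\}}\log x^2,\ 1_{\{x<0\}}\log x^2)'.$$

Building on Francq, Wintenberger and Zakoïan (2013), FWZ prove that the quasi-maximum likelihood estimator (QMLE) is asymptotically normal. They also construct a Lagrange multiplier (LM) test against EGARCH terms, and portmanteau tests.

Besides a unit, the model involves an origin, at which $G$ is singular. The results of FWZ take $\epsilon_t$ as observed, whereas returns have the form $y_t=\mu_0+\epsilon_t$ with $\mu_0$ unknown. What becomes of the estimator and of the tests when the origin must be estimated? We find that $\sqrt n$ precision on $\mu_0$ is not enough for them, and that the singularity responsible for this also yields a much more precise estimator, which is enough.

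In standard GARCH models, mean parameters are estimated at rate $\sqrt n$ (Francq and Zakoïan, 2004). Hafner and Kyriakopoulou (2021) add a risk premium to EGARCH and Log-GARCH models, and develop an asymptotic normality theory centered on the EGARCH case. Estimators based on the ARMA representation of $\log\epsilon_t^2$ are studied by Sucarrat, Grønneberg and Escribano (2016) and by Francq and Sucarrat (2018), who also handle zero returns. We know of no earlier work on either of the two effects described here.

The closest phenomena occur in threshold models, where the threshold is estimated at rate $n$ with a compound Poisson limit (Chan, 1993; Li, Ling and Zakoïan, 2015), and in iid models with singular densities (Ibragimov and Has'minskii, 1981). The coefficients $\omega_{i-}$ do make $\mu_0$ a threshold. However, the rate $n$ persists in the symmetric Log-GARCH model, which has no threshold. Moreover the criterion has poles at the observations, so that no uniform law of large numbers holds for it. Our proofs adapt the basic inequality of M-estimation (van de Geer, 2000) and the use of epi-convergence for minimizers (Geyer, 1994).

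Section 1 gives the assumptions and describes the effect of a shift of origin. Section 2 studies the joint QMLE, and Section 3 the limit law of the estimated mean. Section 4 deals with the tests. Two proofs are deferred to the appendices.

## 1 The AS-Log-GARCH model with unknown mean

### 1.1 Assumptions

Let $\theta=(\omega,\boldsymbol\omega_-',\boldsymbol\alpha_+',\boldsymbol\alpha_-',\boldsymbol\beta')'$, with true value $\theta_0$, and write (0.1) as $h_t=\theta_0'Z_t$. Let $\mathcal B_\theta(z)=1-\sum_j\beta_jz^j$, let $B$ be the lag operator, and let $\mathcal F_t=\sigma(\eta_s,\,s\le t)$.

**A1:** $\theta_0$ is interior to a compact set $\Theta$, and $\mu_0$ is interior to a compact interval $M$. For $\theta\in\Theta$, $\mathcal B_\theta$ has no root in the closed unit disk, $\alpha_{1+}>0$ and $\alpha_{1-}>0$.

**A2:** $E\eta_t=0$, $E\eta_t^2=1$, all moments of $\eta_t$ are finite, and $\eta_t$ has a Lipschitz density $f$ with $f(0)>0$.

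**A3:** $h_t$ is a fixed measurable function of $(\eta_{t-1},\eta_{t-2},\dots)$, and $E(\sigma_t^r+\sigma_t^{-r})<\infty$ for some $r>1$.

**A4:** $EZ_tZ_t'$ is positive definite.

Put $\kappa_4=E\eta_t^4$, $\nabla h_t=\mathcal B_{\theta_0}^{-1}(B)Z_t$ and $J=E\nabla h_t\nabla'h_t$. Assumption **A4** says that $J$ is invertible. It is automatic when $p=q=1$: conditioning on $\mathcal F_{t-2}$ removes $G(\epsilon_{t-1})$ from any linear relation, and $h_{t-1}$ is not constant.

Suppose that $\sum_i\max_\pm|\alpha_{i\pm}+\beta_i|<1$, as FWZ require for asymptotic normality, and that $\bar\alpha=\sum_i\max_\pm|\alpha_{i\pm}|<1$. Then **A3** holds for every $r\in(1,1/\bar\alpha)$. Indeed, iterating (0.1) gives $|h_t|\le C+\sum_k\pi_k|\log\eta_{t-k}^2|$ with summable weights $\pi_k\le\bar\alpha$, and $Ee^{s|\log|\eta_t||}\le1+Cs$ for $0\le s\le r\bar\alpha<1$.

The density of $\epsilon_t$ given $\mathcal F_{t-1}$ is $\sigma_t^{-1}f(\cdot/\sigma_t)\le C/\sigma_t$. Hence $\epsilon_t$ has a bounded continuous density, whose value at zero is

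$$\lambda=f(0)E\sigma_t^{-1}.$$

### 1.2 Shifting the news impact curve

Given $y_1,\dots,y_n$, define $h_t(\theta,\mu)$ by the recursion (0.1), with $G(y_s-\mu)$ in place of $G(\epsilon_s)$ and zero initial values for $G$ and $h$. The residuals are $\eta_t(\theta,\mu)=(y_t-\mu)e^{-h_t(\theta,\mu)/2}$. The operator $\nabla$ acts on $\theta$ only. **In the rest of this section and in all proofs we take $\mu_0=0$.**

Define $c_k(\theta)\in\mathbb R^3$ by $\sum_{k\ge1}c_k(\theta)z^k=\mathcal B_\theta^{-1}(z)\sum_ia_iz^i$, and write $c_k=c_k(\theta_0)=(c_{k0},c_{k+},c_{k-})'$. There is $\rho<1$ such that $c_k(\theta)$ and its first three derivatives are $O(\rho^k)$, uniformly near $\Theta$. With $D_s(\mu)=G(\epsilon_s-\mu)-G(\epsilon_s)$,

$$d_t(\theta,\mu):=h_t(\theta,\mu)-h_t(\theta,0)=\sum_{k=1}^{t-1}c_k(\theta)'D_{t-k}(\mu).\tag{1.1}$$

We also write $\Delta_t(\theta,\mu)=h_t(\theta,\mu)-h_t$ and $m_t=\mu/\sigma_t$. The variable $h_t(\theta_0,0)$ and its derivatives differ from their stationary versions by at most $K_0\rho^t$, where $K_0$ is a finite random variable.

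The identity $\int(\log|x-\mu|-\log|x|)^2dx=\pi^2|\mu|$ suggests that a shift costs $|\mu|$ per observation, instead of the usual $\mu^2$. The natural scale is therefore $1/n$. On this scale,

$$D^{(n)}(x,u):=G\Big(\frac{x-u}n\Big)-G\Big(\frac xn\Big)=D(x,u)+2\log n\,\big(1_{\{x<u\}}-1_{\{x<0\}}\big)(0,1,-1)',\tag{1.2}$$

where $D(x,u)=G(x-u)-G(x)$. The last term affects the volatility only if $\boldsymbol\alpha_+\ne\boldsymbol\alpha_-$ and $x$ lies between $0$ and $u$.

### 1.3 Returns close to the mean

We abbreviate "with probability tending to one" by w.h.p. We write $X_n\prec b_n$ if, for every $\varepsilon>0$, $\|X_n\|\le n^\varepsilon b_n$ w.h.p. When there are further indices, the inequality is meant simultaneously for all of them. Positive constants $c,C$ may change from line to line, and $k_n=\lceil\log^2n\rceil$.

Union bounds give, for distinct $s,t\le n$,

$$\eta_t\prec1,\qquad\sigma_t^{-1}\prec n^{1/r},\qquad\text{and w.h.p.}\quad|h_t|+|\log\epsilon_t^2|\le C\log n,\quad|\epsilon_t|\wedge|\epsilon_t-\epsilon_s|\ge n^{-3}.\tag{1.3}$$

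Conditioning on the past of the last variable and using Hölder's inequality gives, for $s<t<t'$,

$$P(|\epsilon_s|\vee|\epsilon_t|\le x)\le Cx^{2-1/r},\qquad P(|\epsilon_s|\vee|\epsilon_t|\vee|\epsilon_{t'}|\le x)\le Cx^{1+(2-1/r)(1-1/r)}.\tag{1.4}$$

Call $t$ *regular* if $\sigma_t,|\epsilon_{t-1}|,\dots,|\epsilon_{t-q}|$ all lie in $[1/C_0,C_0]$. Let $E_n$ be the event that $\sum_{t\le n}\sigma_t^{-1}\le C_0n$ and that at least half of the $t\le n$ are regular. By ergodicity, we can fix $C_0$ such that $P(E_n)\to1$. Let $N(I)$ count the $t\le n$ with $\epsilon_t\in I$, and let $N^*(I)$ count the regular ones among them.

**Lemma 1.1.** *For every interval $I$ and every $z>0$,*
$$P\{N(I)\ge Cn|I|+z,\ E_n\}\le e^{-z}.$$
*If $I\subset[-c,c]$, then also $P\{N^*(I)\le cn|I|-z,\ E_n\}\le e^{-z}$.*

**Proof:** If $N$ counts adapted events whose conditional probabilities sum to $\Pi$, then $e^{N-(e-1)\Pi}$ and $e^{-N+(1-e^{-1})\Pi}$ have mean at most one. On $E_n$ we have $\Pi\le Cn|I|$ in the first case. In the second, $\Pi\ge cn|I|$ because $f$ is bounded below near zero. $\Box$

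A union bound over a grid of mesh $1/n$ shows that w.h.p., for all intervals in a fixed bounded set (in $[-c,c]$ for the second bound),

$$N(I)\le C(n|I|+\log n),\qquad N^*(I)\ge cn|I|-C\log n.\tag{1.5}$$

For a large constant $K\ge4$, let
$$\mathcal M_n=\{\mu\in M:\ \min_{s<n}|\epsilon_s-\mu|\ge n^{-K}\}.$$
W.h.p., $\|D_s(\mu)\|\le C\log n$ for $\mu\in\mathcal M_n$ and $s<n$. Moreover $\|D_s(\mu)\|\le4|\mu/\epsilon_s|$ when $|\epsilon_s|\ge2|\mu|$. Summing over dyadic ranges of $|\epsilon_s|$ with (1.5) gives $\sum_{s<n}\|D_s(\mu)\|\prec1+n|\mu|$. Thus, for $\mu\in\mathcal M_n$ and $0\le j\le3$,

$$\max_{t\le n}\sup_\Theta\|\nabla^jh_t(\theta,\mu)\|\le C\log n\ \text{ w.h.p.},\qquad\sum_{t\le n}\sup_\Theta\|\nabla^jd_t(\theta,\mu)\|\prec1+n|\mu|.\tag{1.6}$$

## 2 Joint QML estimation

Let

$$L_n(\theta,\mu)=\sum_{t=1}^n\{\eta_t^2(\theta,\mu)+h_t(\theta,\mu)\}.\tag{2.1}$$

This criterion tends to $+\infty$ as $\mu$ approaches any of $y_1,\dots,y_{n-1}$, and we give it that value there. Let $\theta_n(\mu)$ be a measurable minimizer of $L_n(\cdot,\mu)$ on $\Theta$. It is the QMLE of FWZ for the series $y_t-\mu$. Let $(\hat\theta_n,\hat\mu_n)$ minimize $L_n$ on $\Theta\times M$, with $\hat\theta_n=\theta_n(\hat\mu_n)$.

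**Theorem 2.1 (The joint QMLE behaves as if the mean were known).** *Under **A1**–**A4**,*

$$\hat\mu_n-\mu_0\prec n^{-1},\qquad\hat\theta_n-\theta_n(\mu_0)\prec n^{-1},\qquad\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N\big(0,(\kappa_4-1)J^{-1}\big).$$

The following lemma replaces the uniform law of large numbers. Put $L_n^0=\sum_{t\le n}(\eta_t^2+h_t)$, so that $L_n(\theta_0,0)=L_n^0+O_P(1)$.

**Lemma 2.1.** *Let $b_n=1$ or $b_n=\sqrt n$. If a random pair $(\theta,\mu)$ lies w.h.p. in $\Theta\times\mathcal M_n$ and $\{L_n(\theta,\mu)-L_n^0\}^+\prec b_n$, then*
$$\|\theta-\theta_0\|^2+|\mu|\prec b_n/n,\qquad\max_{t\le n}\eta_t^2(\theta,\mu)\prec b_n.$$

**Proof:** Let $\xi_t$ be $\eta_t$ or $\eta_t^2-1$, and let $(g_t)$ be predictable. If $\sum g_t^2\le v^2$, the inequalities of Burkholder and Jensen give, for all $j\ge2$,
$$E\Big|\sum g_t\xi_t\Big|^j\le C_jv^{j-2}E\sum g_t^2|\xi_t|^j\le C_j'v^j.$$
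For general $g_t$, apply this to $g_t1\{\sum_{s\le t}g_s^2\le v^2\}$ with $v=1,2,4,\dots$, and take a union bound. In any family of polynomially many predictable sequences, all members with $\sum g_t^2\le n^C$ then satisfy

$$\sum_{t\le n}g_t\xi_t\prec1+\Big(\sum_{t\le n}g_t^2\Big)^{1/2}.\tag{2.2}$$

Let $\psi(x)=e^{-x}$ for $x\ge-1$ and $\psi(x)=-ex$ for $x<-1$. This function is $C^1$, and
$$0<\psi(x)\le e^{-x},\qquad|\psi'|\le e,\qquad\psi(x)-1+x\ge c(x^2\wedge|x|).$$
With $\psi_t=\psi(\Delta_t)$ we have the identity

$$L_n(\theta,\mu)-L_n^0=H_1+H_2+\sum(\eta_t^2-1)(\psi_t-1)-2\sum\eta_tm_t\psi_t,$$

where
$$H_1=\sum(\eta_t-m_t)^2(e^{-\Delta_t}-\psi_t),\qquad H_2=\sum(m_t^2\psi_t+\psi_t-1+\Delta_t)$$
are sums of nonnegative terms. Since $|\Delta_t|\le C\log n$, the sums $\sum\Delta_t^2$, $\sum(\psi_t-1)^2$ and $\sum m_t^2\psi_t^2$ are at most $CH_2\log n$.

Within distance $n^{-K}/2$ of a point of $\Theta\times\mathcal M_n$, all these quantities have polynomial Lipschitz constants. So (2.2), applied on a deterministic grid of small polynomial mesh, shows that the two martingale sums are $\prec1+\sqrt{H_2}$ on $\Theta\times\mathcal M_n$. Consequently $H_1+H_2\prec b_n$. The bound on the residuals follows from $\eta_t^2(\theta,\mu)\le H_1+2H_2+2\eta_t^2\psi_t$.

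At most $CH_2=o_P(n)$ times have $|\Delta_t|>1$. The remaining regular times give $H_2\ge cn\mu^2$, so that $\mu\prec n^{-1/4}$. For $t>p\vee q$, with the $a_i$ taken from $\theta$,

$$\mathcal B_\theta(B)\Delta_t=\sum_{i=1}^qa_i'D_{t-i}(\mu)+(\theta-\theta_0)'Z_t.\tag{2.3}$$

The sum of squares of the left-hand side is $\prec b_n$. By **A4** and the ergodic theorem,
$$n\|\theta-\theta_0\|^2\prec b_n+n|\mu|.$$
In particular the last term of (2.3) tends to zero uniformly in $t\le n$.

Now let $s$ be regular, with $\epsilon_s$ in the interval $I$ whose endpoints are $-\mu$ and $-2\mu$. Then $a_1'D_s\ge2(\alpha_{1+}\wedge\alpha_{1-})\log(3/2)$, while $D_{s-1},\dots,D_{s-q}$ are $O(|\mu|)$. So (2.3) exceeds a positive constant at $t=s+1$. Therefore $N^*(I)\prec b_n$, and (1.5) gives $n|\mu|\prec b_n$. The bound on $\theta$ follows. $\Box$

Call a random sequence $\mu_n$ *tame* if $\mu_n\in\mathcal M_n$ w.h.p., $\mu_n\prec1/n$ and $\max_{t\le n}e^{-d_t(\theta_0,\mu_n)}\prec1$. By (1.6), the last bound then holds uniformly over
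$$V_n=\{\theta:\|\theta-\theta_0\|\le n^{-1/5}\}.$$
A tame sequence also satisfies $\sum|m_t|\prec1$ and $\max|m_t|\prec n^{1/r-1}$.

**Proof of Theorem 2.1:** We show that *i)* $\hat\mu_n\in\mathcal M_n$ w.h.p., *ii)* $\hat\mu_n$ is tame, and *iii)* the scores at $\hat\mu_n$ and at $0$ are close.

*i)* Suppose that $\delta=|\epsilon_s-\mu|<n^{-K}$ for some $s<n$. By (1.3), all other observations are at distance at least $n^{-3}/2$ from $\mu$. Keep only the squared residual at time $s+1$ in (2.1). With $\underline\alpha=\min_\Theta(\alpha_{1+}\wedge\alpha_{1-})$ and $C$ free of $K$,
$$L_n(\theta,\mu)\ge n^{-C}\delta^{-2\underline\alpha}-Cn\log n-C\log(1/\delta).$$
For large $K$ this exceeds $n^2$, whereas $L_n(\theta_0,0)=O_P(n)$.

*ii)* Lemma 2.1 applies with $b_n=1$ to $(\hat\theta_n,\hat\mu_n)$ and to $(\theta_n(0),0)$. Thus $\hat\mu_n\prec1/n$, and both estimators of $\theta_0$ have errors $\prec n^{-1/2}$. Write $d_t=d_t(\theta_0,\hat\mu_n)$. As $\max_t|\Delta_t(\hat\theta_n,\hat\mu_n)-d_t|=O_P(1)$, the lemma also gives $(\eta_t-m_t)^2e^{-d_t}\prec1$.

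Fix a small $\varepsilon>0$. W.h.p., $|d_t|\le1$ unless $|\epsilon_{t-k}|\le n^{\varepsilon-1}$ for some $1\le k\le k_n$. The latter times $t$ are predictable, and their expected number is $O(k_nn^\varepsilon)$. So w.h.p. $|\eta_t|\ge n^{-2\varepsilon}\ge2|m_t|$ at all of them, and $e^{-d_t}\prec n^{4\varepsilon}$. Since $\varepsilon$ is arbitrary, $\hat\mu_n$ is tame.

*iii)* On $V_n$, the residuals at $\hat\mu_n$ and at $0$ are $\prec1$. Tameness, (1.6) and the inequality $|e^{-x}-1|\le|x|(1\vee e^{-x})$ give

$$\sum_{t\le n}\sup_{V_n}\big\{|\eta_t(\theta,\hat\mu_n)-\eta_t(\theta,0)|+\|\nabla d_t(\theta,\hat\mu_n)\|\big\}\prec1.\tag{2.4}$$

The score $\nabla L_n=\sum\{1-\eta_t^2(\theta,\mu)\}\nabla h_t(\theta,\mu)$ vanishes w.h.p. at $(\hat\theta_n,\hat\mu_n)$. Hence $\nabla L_n(\hat\theta_n,0)\prec1$. The third derivatives of $L_n(\cdot,0)$ are $\prec n$ on $V_n$, so the ergodic theorem gives $n^{-1}\nabla^2L_n(\theta,0)\to J$ in probability, uniformly on $V_n$. It follows that $\hat\theta_n-\theta_n(0)\prec1/n$ and
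$$\sqrt n\{\theta_n(0)-\theta_0\}=J^{-1}n^{-1/2}\sum(\eta_t^2-1)\nabla h_t+o_P(1).$$
The martingale central limit theorem completes the proof. $\Box$

The theorem concerns the global minimizer. There is a local minimum between any two consecutive poles, so a numerical search must compare these gaps.

## 3 Limit law of the estimated mean

Let $(x_i)$ be a Poisson process on $\mathbb R$ with intensity $\lambda$. Attach to its points independent copies $(\eta_{i,k})_{k\ge1}$ of the innovation sequence. For $D\in\mathbb R^3$ and $u\in\mathbb R$, put

$$\Phi_i(D)=\sum_{k\ge1}\big\{\eta_{i,k}^2(e^{-c_k'D}-1)+c_k'D\big\},\qquad W(u)=\lim_{R\to\infty}\sum_{|x_i|\le R}\Phi_i\{D(x_i,u)\},\tag{3.1}$$

with $W(x_i)=+\infty$. Appendix A shows that the limit exists. This defines $W$ when $\boldsymbol\alpha_+=\boldsymbol\alpha_-$.

When $\boldsymbol\alpha_+\ne\boldsymbol\alpha_-$, the term $\log n$ in (1.2) penalizes the crossing of an observation. Let $x_-<0<x_+$ be the points adjacent to zero. We keep (3.1) on $(x_-,x_+)$ and set $W=+\infty$ elsewhere, with one exception when $\boldsymbol\alpha_+=\kappa\boldsymbol\alpha_-$ for some $\kappa$, as is always the case for $q=1$:

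- If $\kappa>1$, $W(x_+)$ is given by (3.1) with the term of the point $x_+$ replaced by $\min_z\Phi_i\{(1,0,z)'\}$.
- If $\kappa<1$, $W(x_-)$ is given by (3.1) with the term of the point $x_-$ replaced by $\min_z\Phi_i\{(-1,z,0)'\}$.

This isolated value accounts for trial means lying just beyond an observation.

**Theorem 3.1 (Asymptotic distribution of the estimated mean).** *Under **A1**–**A4**, $W$ has almost surely a unique minimizer, and*
$$n(\hat\mu_n-\mu_0)\xrightarrow{d}\operatorname*{arg\,min}_{u\in\mathbb R}W(u).$$
*If $\eta_t$ is Gaussian, the rate cannot be improved, even when $\theta_0$ is known: for every sequence of estimators $\tilde\mu_n$ and every $u>0$,*
$$\liminf_{n\to\infty}\ \max_{\mu\in\{\mu_0,\,\mu_0+2u/n\}}P_\mu\big(n|\tilde\mu_n-\mu|\ge u\big)>0.$$

**Proof:** See Appendix A. $\Box$

## 4 Tests based on centered returns

For a given $\mu$, let $\hat\eta_t$ be the residuals at $(\theta_n(\mu),\mu)$, with $\hat\eta_t=0$ for $t\le0$. Fix $\ell\ge1$, write $x^\pm=\max(\pm x,0)$, and set
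$$\hat\nu_t=\mathcal B_{\theta_n(\mu)}^{-1}(B)(\hat\eta_{t-1}^+,\hat\eta_{t-1}^-,\dots,\hat\eta_{t-\ell}^+,\hat\eta_{t-\ell}^-)',\qquad\hat s_t=(\hat\eta_{t-1}^2-1,\dots,\hat\eta_{t-\ell}^2-1)'.$$
Let $\nu_t,s_t$ be their stationary versions at the true parameters. Put $\Omega=E\nu_t\nabla'h_t$, $\Gamma=Es_t\nabla'h_t$ and
$$\Sigma_1=(\kappa_4-1)(E\nu_t\nu_t'-\Omega J^{-1}\Omega'),\qquad\Sigma_2=(\kappa_4-1)^2I_\ell-(\kappa_4-1)\Gamma J^{-1}\Gamma'.$$
With hats denoting empirical counterparts, the LM and portmanteau statistics are
$$\mathrm{LM}_n(\mu)=S_n'\hat\Sigma_1^{-1}S_n,\qquad S_n=n^{-1/2}\sum(1-\hat\eta_t^2)\hat\nu_t,$$
$$Q_n(\mu)=R_n'\hat\Sigma_2^{-1}R_n,\qquad R_n=n^{-1/2}\sum(\hat\eta_t^2-1)\hat s_t.$$

The matrix used by FWZ for the LM test involves centered moments, and converges to $\Sigma_1+(\kappa_4-1)E\nu_tE\nu_t'$. That choice makes the test conservative. Apart from the exact $\chi^2_{2\ell}$ limit, everything below holds for it as well.

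### 4.1 Centering at the joint QMLE

**Theorem 4.1 (Validity of the LM and portmanteau tests).** *Under **A1**–**A4**, the differences $\mathrm{LM}_n(\hat\mu_n)-\mathrm{LM}_n(\mu_0)$ and $Q_n(\hat\mu_n)-Q_n(\mu_0)$ are $\prec n^{-1/2}$, and*
$$\mathrm{LM}_n(\hat\mu_n)\xrightarrow{d}\chi^2_{2\ell},\qquad Q_n(\hat\mu_n)\xrightarrow{d}\chi^2_\ell.$$

**Proof:** The case of a known mean follows the lines of FWZ. Given the sign of $\eta_{t-j}$ and all other innovations, $Z_t$ and $\nabla h_t$ are affine in $\log\eta_{t-j}^2$, whereas $|\eta_{t-j}|$ and $\eta_{t-j}^2$ are not. So no nontrivial linear combination of the components of $\mathcal B_{\theta_0}(B)\nu_t$ is a linear function of $Z_t$. The same holds for $s_t$ and $\nabla h_t$. Hence $\Sigma_1$ and $\Sigma_2$ are invertible.

At $\mu=0$, every summand entering the statistics is $\prec1$ on $V_n$, together with its first two derivatives in $\theta$. The empirical matrices are therefore consistent, and Taylor expansions give
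$$S_n=n^{-1/2}\sum(1-\eta_t^2)(\nu_t-\Omega J^{-1}\nabla h_t)+o_P(1),$$
$$R_n=n^{-1/2}\sum(\eta_t^2-1)(s_t-\Gamma J^{-1}\nabla h_t)+o_P(1).$$
This yields the chi-square limits at $\mu=0$.

By (2.4) and $\hat\theta_n-\theta_n(0)\prec1/n$, moving from $0$ to $\hat\mu_n$ changes each unnormalized sum by $\prec1$. So $S_n$ and $R_n$ change by $\prec n^{-1/2}$, and the matrices by $\prec n^{-1}$. $\Box$

### 4.2 Centering at the sample mean

Let $p=q=1$ and $\mathbf e=(0,0,1,-1,0)'$, so that $\mathbf e'\theta=\alpha_+-\alpha_-$. This difference measures the kind of leverage that an EGARCH model cannot reproduce (FWZ, Proposition 1.1). Its Wald statistic is
$$\mathrm{Wa}_n(\mu)=\frac{n\{\mathbf e'\theta_n(\mu)\}^2}{(\hat\kappa_4-1)\,\mathbf e'\hat J^{-1}\mathbf e}.$$
All five coefficients are estimated, but we assume that this leverage is absent.

**A5:** $p=q=1$ and, at $\theta_0$, $\alpha_+=\alpha_-=\alpha<1/8$, $\beta\ge0$ and $\alpha+\beta<1$.

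With **A1** and **A2**, this implies **A4**, and **A3** with $r=8$. The five exchange rate models in Table 1 of FWZ, where $\alpha$ lies between $0.020$ and $0.041$, all satisfy **A5**. Let $\bar y_n$ be the sample mean, so that $\sqrt n(\bar y_n-\mu_0)\xrightarrow{d}Y\sim\mathcal N(0,E\sigma_t^2)$.

**Theorem 4.2 (Failure of demeaning).** *Under **A1**, **A2** and **A5**,*

$$\frac{\sqrt n}{\log^2n}\{\theta_n(\bar y_n)-\theta_0\}\xrightarrow{d}-\frac{\lambda\alpha}{2(1-\beta^2)}\,Y\,J^{-1}\mathbf e.\tag{4.1}$$

*Moreover there are constants $C_1>0$, $C_2>0$ and $C_3\ge0$ such that*
$$\frac1{\log^4n}\big(\mathrm{Wa}_n(\bar y_n),\ \mathrm{LM}_n(\bar y_n),\ Q_n(\bar y_n)\big)\xrightarrow{d}(C_1,C_2,C_3)\,Y^2.$$
*We have $C_3>0$ if and only if the regressions of $\eta_t^2$ on $\log\eta_t^2$, given $\eta_t>0$ and given $\eta_t<0$, have different slopes.*

**Proof:** See Appendix B. $\Box$

At any fixed level, the Wald test thus detects a leverage effect that does not exist, and the LM test rejects the true model, with probability tending to one. This happens even with Gaussian innovations and $\omega_-=0$.

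For an order of magnitude, take Gaussian innovations, $\omega_-=0$, and the values $\alpha=0.030$, $\beta=0.964$, $n=3344$ of the GBP series in FWZ. The error on $\alpha_+-\alpha_-$ predicted by (4.1) then has a standard deviation close to one nominal standard error. This figure is only indicative, since the expansion is in powers of $\log n$.

## 5 Conclusion

In a Log-GARCH model, a return very close to the mean is followed by a drop in volatility. The few such episodes in a sample locate the mean to within $O(1/n)$, and the global minimizer of the Gaussian criterion uses this information. Centering at that minimizer preserves the estimation and testing theory for all orders. Centering at the sample mean can break it, already at first order.

These results require a continuous innovation law, so they do not cover rounded prices. Theorem 4.2 does not treat $\alpha_+\ne\alpha_-$, and it does not settle the level of the portmanteau test after demeaning when $C_3=0$.

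## A Proof of Theorem 3.1

Put $x_s=n\epsilon_s$, whose density is at most $C/n$. Let $\Phi_s$ be the function in (3.1) built from $(\eta_{s+k})_{k\ge1}$, and set
$$W_n(u)=\sum_{s<n}\Phi_s\{D^{(n)}(x_s,u)\},\qquad W_n(x_s)=+\infty.$$
The steps are: *i)* reduction to $W_n$; *ii)* bounds on its terms; *iii)* Poisson convergence; *iv)* convergence of infima; *v)* tightness; *vi)* convergence of the minimizer; *vii)* the lower bound.

***i)*** We show that if $\mu_n$ is tame and $\theta-\theta_0\prec n^{-1/2}$, then

$$L_n(\theta,\mu_n)-L_n(\theta,0)=W_n(n\mu_n)+o_P(1).\tag{A.1}$$

By (1.4), there is $\gamma>0$ such that w.h.p. the times $s\le n$ with $|\epsilon_s|\le n^{\gamma-1}$ are more than $k_n$ apart from each other, from $0$ and from $n$. At all other times, $D_s(\mu_n)\prec n^{-\gamma}$.

Let $z_t=\Delta_t(\theta,0)$ and $\delta_t=d_t(\theta,\mu_n)$. Then $z_t\prec n^{-1/2}+\rho^t$, $\max|z_t|=O_P(1)$ and $\sum|\delta_t|\prec1$. The left-hand side of (A.1) equals
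$$\sum\{\eta_t^2e^{-z_t}(e^{-\delta_t}-1)+\delta_t\}+\sum(m_t^2-2\eta_tm_t)e^{-z_t-\delta_t}.$$

By (2.2), $\sum\eta_tm_t=\mu_n\sum\eta_t/\sigma_t\prec n^{(1/r-1)/2}$. The rest of the second sum is
$$\prec\sum|m_t|(|m_t|+|z_t|+|\delta_t|)\prec n^{1/r-1}+n^{-1/2}.$$
In the first sum, removing $e^{-z_t}$ costs $\prec\sum|z_t\delta_t|\prec n^{-1/2}+n^{-\gamma}$. Replacing $\delta_t$ by $d_t=d_t(\theta_0,\mu_n)$ costs $\prec n^{-1/2}$, by (1.6).

Write $d_t=\sum_kv_{t,k}$ with $v_{t,k}=c_k'D_{t-k}(\mu_n)$. After removal of at most one term, $\sum_k|v_{t,k}|\prec n^{-\gamma}$. Since $e^{-d_t}\prec1$, this gives
$$e^{-d_t}-1-\sum_k(e^{-v_{t,k}}-1)\prec n^{-\gamma}\sum_k|v_{t,k}|.$$
The sum of these errors over $t$ is $\prec n^{-\gamma}$. So is the total of the terms of $W_n$ with $s+k>n$. This proves (A.1).

***ii)*** Let $|D|_*=\sum_{k\le q}|c_k'D|$. For $k>q$ the $c_k$ follow a stable homogeneous recursion, so $|c_k'D|\le C\rho^k|D|_*$.

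Let $\zeta=1+\eta^2+2|\log\eta^2|$. Direct minimization shows that $\eta^2(e^{-a}-1)+a\ge|a|-\zeta$. By convexity the same function is at least $-\zeta|a|$, hence at least $-\zeta|a|^{1/2}$. Using the first bound for $k\le q$ and the last for $k>q$, we get

$$\Phi_s(D)\ge\tfrac12|D|_*-\xi_s,\tag{A.2}$$

where $\xi_s\ge0$ is a function of $(\eta_{s+k})_{k\ge1}$ with all moments finite.

If $|u|\le U$ and $|x_s|>R\ge2U$, a Taylor expansion gives, with $\pm$ the sign of $x_s$,
$$\Phi_s\{D^{(n)}(x_s,u)\}=\frac{2u}{x_s}\sum_kc_{k\pm}(\eta_{s+k}^2-1)+O\Big(\frac{U^2}{x_s^2}\sum_k\rho^k(1+\eta_{s+k}^2)\Big).$$
For each $k$, the linear terms are martingale differences in $s$. Hence

$$E\sup_{|u|\le U}\Big|\sum_{s<n,\ |x_s|>R}\Phi_s\{D^{(n)}(x_s,u)\}\Big|\le C(UR^{-1/2}+U^2R^{-1}).\tag{A.3}$$

The same bound holds for the Poisson sum. There the linear part is an $L^2$-bounded martingale in $R$ and the remainder is absolutely summable. So the tail of (3.1) converges almost surely, locally uniformly. With (A.2), this shows that $W$ is lower semicontinuous.

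***iii)*** Let $X_s=g(x_s,\eta_{s+1},\dots,\eta_{s+j})$, where $0\le g\le1$ is measurable and vanishes for $|x|>R$. Let $\pi_s=E(X_s\mid\mathcal F_{s-1})\le C/(n\sigma_s)$. Dominated convergence and the ergodic theorem give
$$\sum_{s<n}\pi_s\to\Lambda=\lambda\int Eg(x,\eta_1,\dots,\eta_j)\,dx\quad\text{in probability}.$$
Multiply $X_s$ and $\pi_s$ by the predictable indicator of $\{\sum_{t\le s}\pi_t\le\Lambda+1\}$, which w.h.p. changes nothing. Then $P_t=\prod_{s\le t}(1-X_s)e^{\pi_s}$ is bounded, and
$$EP_t-EP_{t-1}=E\big[P_{t-1}\{(1-X_t)e^{\pi_t}-1\}\big].$$

Deleting from $P_{t-1}$ the factors $1-X_s$ with $s\ge t-j$ makes it $\mathcal F_{t-1}$-measurable. By (1.4), this changes the expectation by $O(n^{-2+1/r})$. What remains is $O(E\pi_t^2)=O(n^{-(r\wedge2)})$. Thus $EP_{n-1}\to1$, and $E\prod_{s<n}(1-X_s)\to e^{-\Lambda}$.

As $x_s$ has density at most $C/n$, approximation in $L^1$ extends this to functions $g$ of all future innovations. This is convergence of Laplace functionals. So the points $(x_s,\Phi_s,\xi_s)$ with $|x_s|\le R$ converge in distribution to the marked Poisson points in $[-R,R]$. Here $C(\mathbb R^3)$ carries the topology of locally uniform convergence.

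***iv)*** We claim that $\inf_FW_n\xrightarrow{d}\inf_FW$ in $(-\infty,\infty]$, jointly for finitely many compact intervals $F$. By (A.3) it suffices to treat the sums over $|x|\le R$. By Skorokhod's representation, we may assume that the finitely many marked points converge almost surely.

Consider one term, with $x^n\to x>0$; negative points are symmetric. Let $u_n\to u$.

If $\boldsymbol\alpha_+=\boldsymbol\alpha_-$, the term converges to $\Phi\{D(x,u)\}$ when $u\ne x$. When $u=x$ it tends to $+\infty$, by (A.2) and $\alpha_{1\pm}>0$.

If $\boldsymbol\alpha_+\ne\boldsymbol\alpha_-$, the same holds along $u_n<x^n$. Along $u_n>x^n$,
$$c_k'D^{(n)}=c_{k0}+c_{k-}A_n-c_{k+}B_n,\qquad A_n=\log\Big(\frac{u_n-x^n}n\Big)^2,\quad B_n=\log\Big(\frac{x^n}n\Big)^2.$$
Suppose that the term stays bounded above along a subsequence. By (A.2), these quantities then stay bounded for $k\le q$. Since $B_n\to-\infty$, we get $A_n/B_n\to\kappa=\alpha_{1+}/\alpha_{1-}$ and $\boldsymbol\alpha_+=\kappa\boldsymbol\alpha_-$. As $u_n$ is bounded, $\kappa\ge1$. Hence $\kappa>1$ and $u=x$. The term then equals $\Phi^n\{(1,0,z_n)'\}$, with $z_n=A_n-\kappa B_n$ bounded. Conversely, in this situation any value $z$ is reached by $u_n=x^n+e^{z/2}(x^n)^\kappa n^{1-\kappa}$, which tends to $x$.

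Summing the terms, $\liminf W_n(u_n)\ge W(u)$ for the truncated sums. Moreover each finite value $W(u)$ is a limit along the constant sequence or, at the exceptional endpoint, along the sequence just given. Almost surely no Poisson point is an endpoint of $F$, and the claim follows.

***v)*** We show that there are $R_0$ and $\varepsilon_0>0$ such that, for $R_0\le R\le n^{\varepsilon_0}$,

$$P\Big\{\inf_{R\le|u|\le2R}W_n(u)\le1,\ E_n\Big\}\le CR^{-3/4}.\tag{A.4}$$

We treat positive $u$. Let $\tau=|(0,1,-1)'|_*$, which vanishes exactly when $\boldsymbol\alpha_+=\boldsymbol\alpha_-$, and let $\tau_n=1+\tau\log n$. Cover $[R,2R]$ by $O(R^{1/4})$ subintervals of length $b=R^{3/4}$. Given one of them, $I$, call $s$ *near* if $x_s$ is within $b$ of $I$, and *far* otherwise.

We have $\max\{\xi_s:|x_s|\le3R\}\le R^{1/8}$ except with probability $O(1/R)$. By (A.2) and Lemma 1.1, the near terms then sum to at least $-CR^{7/8}$, except with probability $e^{-b}$.

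For the far terms we use
$$\Phi_s(D)\ge\sum_k\{\psi(c_k'D)-1+c_k'D\}+\sum_k(\eta_{s+k}^2-1)\{\psi(c_k'D)-1\}.$$
The first sum is at least $c(|D|_*^2\wedge|D|_*)$. If $\tau=0$, the points in $[-2R,-R]$ have $|D^{(n)}|_*\ge c$. If $\tau>0$, those in $[R/4,R/2]$ have $|D^{(n)}|_*\ge2\tau\log n-C\log R\ge\tau\log n$, for $\varepsilon_0$ small. By Lemma 1.1, the first sums add up to at least $cR\tau_n$ throughout $I$, except with probability $e^{-cR}$.

Let $T(u)$ be the total of the second sums. For each $k$ its terms are martingale differences. The substitution $x=ux'$ and (1.2) give
$$ET(u)^2\le C\int|D^{(n)}(x,u)|_*^2dx=Cu\int|D^{(n/u)}(x',1)|_*^2dx'\le CR\tau_n^2.$$
Also $T$ is $C^1$ on $I$, and $ET'(u)^2\le C\int_{|x-u|>b}(x-u)^{-2}dx\le C/b$. Therefore $E\sup_IT^2\le CR\tau_n^2$, and $\sup_I|T|\le cR\tau_n/2$ except with probability $O(1/R)$. A union bound over the intervals gives (A.4).

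Let $\hat u_n=n\hat\mu_n$. We know that $\hat u_n\prec1$, and (A.1) gives $W_n(\hat u_n)\le o_P(1)$. Summing (A.4) over dyadic $R$ shows that $\hat u_n$ is tight. By *iv)*, (A.4) and the Borel–Cantelli lemma, $W\ge1$ outside a random bounded set. As $W(0)=0$, the minimum of $W$ is attained.

***vi)*** To prove uniqueness, take a point $x_i>0$ and condition on everything except $z=\eta_{i,1}^2$. For $u<x_i$,
$$W(u)=A(u)+z(1-u/x_i)^{-2\alpha_{1+}},$$
with $A$ free of $z$. The coefficient of $z$ is strictly increasing in $u$. So if $u$ and $u'$ are minimizers on $(-\infty,x_i)$ for $z$ and $z'>z$ respectively, then $u'\le u$. Only countably many $z$ can therefore have two minimizers, and $z$ has a continuous law. Two global minimizers would both lie to the left of some $x_i$, so the minimizer $u^*$ is almost surely unique.

Let $u_n$ minimize $W_n$ on $[-U,U]$. Since $W_n(u_n)\le0$, (A.2) and (A.3) give $\max_{s<n}|D_s(u_n/n)|_*=O_P(1)$. Thus $\max_t|d_t(\theta_0,u_n/n)|=O_P(1)$. Moreover $|a_1'G(\epsilon_s-u_n/n)|\le C\log n$ w.h.p., so $u_n/n\in\mathcal M_n$ if $K$ is large. Hence $u_n/n$ is tame, and (A.1) with $\theta=\hat\theta_n$ yields
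$$W_n(\hat u_n)\le\inf_{[-U,U]}W_n+o_P(1).$$
By *iv)*, for any closed interval $F\subset[-U,U]$,
$$\limsup_nP(\hat u_n\in F)\le P\Big(\inf_FW=\inf_{[-U,U]}W\Big)\le P(u^*\in F)+P(|u^*|>U).$$
Take $F=[-U,v]$ and $F=[v,U]$, and let $U\to\infty$. Tightness gives $\hat u_n\xrightarrow{d}u^*$.

***vii)*** Let $\eta_t$ be Gaussian. We may reveal the presample $(\eta_s)_{s\le0}$, whose law does not depend on the mean. The likelihood ratio $\mathcal L_n$ of $\mu=2u/n$ against $0$ then satisfies
$$-2\log\mathcal L_n=\sum\{(\eta_t-m_t)^2e^{-d_t}-\eta_t^2+d_t\}.$$
This is the expression studied in *i)*, with $z_t=0$.

Let $\mathcal A_n$ be the event that no $x_s$ lies in $[-4u,4u]$. Its probability tends to $e^{-8\lambda u}$, and $(2u/n)1_{\mathcal A_n}$ is tame. By *i)* and (A.3), $1_{\mathcal A_n}\log\mathcal L_n=O_P(1)$. Hence $\liminf E(1\wedge\mathcal L_n)>0$. By Le Cam's two-point argument, the two error probabilities add up to at least $E(1\wedge\mathcal L_n)$. $\Box$

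## B Proof of Theorem 4.2

Write $\mu=\bar y_n$ and $\tilde\eta_t=\eta_t(\theta_0,\mu)$. We work on the event $|\mu|\le b/2$, where $b=A/\sqrt n$. Its probability is arbitrarily close to one for a large constant $A$. Constants may depend on $A$ and $K_0$. Note that $\max|m_t|\prec n^{-3/8}$.

The steps are: *i)* control of the poles; *ii)* expansion of the residuals; *iii)* drift of the score; *iv)* expansion of the statistics; *v)* positivity of the constants.

***i)*** Write $\mu=\mu'+\epsilon_n/n$, with $\mu'$ measurable with respect to $\mathcal F_{n-1}$. W.h.p. $|\epsilon_n|\le\log n$ and, by (1.5), at most $C\log n$ of $\epsilon_1,\dots,\epsilon_{n-1}$ lie within $2n^{-1}\log n$ of $\mu'$. The conditional density of $\mu$ is at most $Cn/\sigma_n$. Therefore $1/\min_{s<n}|\epsilon_s-\mu|\prec n$. In particular $\mu\in\mathcal M_n$ w.h.p.

Let $\mathcal S=\{s<n:|\epsilon_s|\le b\}$, which has $O(\sqrt n)$ elements w.h.p. For $s\in\mathcal S$ put
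$$w_s=\frac{2b}{|\epsilon_s|\wedge|\epsilon_s-\mu|},\qquad\text{so that}\quad1\le w_s\prec\sqrt n.$$
By (1.5), the $j$th closest observation to $\mu$, or to $0$, is at distance at least $cj/n$ when $j\ge C\log n$. Hence
$$\sum_{s\in\mathcal S}w_s^a=O_P(\sqrt n)\qquad\text{for }0\le a<1.$$

With sums over $1\le k<t$ for the first two quantities, define
$$X_t=\sum_{t-k\in\mathcal S}\rho^kw_{t-k}^{4\alpha},\qquad F_{t,j}=\sum_{t-k\notin\mathcal S}\rho^k\Big|\frac b{\epsilon_{t-k}}\Big|^j,\qquad\chi_t=\sum_{k\in\mathbb Z}\rho^{|k|}(1+\eta_{t+k}^4).$$

A Lipschitz density satisfies $f(x)^2\le CP(|\eta_t|\ge|x|)$, so $|x|^jf(x)$ is bounded for every $j$. Conditioning and Hölder's inequality then give $E\{\varphi(\epsilon_s)\chi_t^j\}\le C_j\int\varphi$ for all $s,t$ and $\varphi\ge0$. We deduce

$$\sum_{t\le n}\chi_t(X_t+X_t^2+F_{t,2}+|m_t|)=O_P(\sqrt n),\qquad\sum_{t\le n}\chi_tF_{t,1}=O_P(\sqrt n\log n).\tag{B.1}$$

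For $F_{t,j}$ and $|m_t|\le b/\sigma_t$, take expectations. The part involving $X_t$ is at most $C\sum_{s\in\mathcal S}w_s^{8\alpha}\sum_k\rho^k\chi_{s+k}$, and Hölder's inequality over $\mathcal S$ applies because $8\alpha<1$.

***ii)*** We have $d_t=d_t(\theta_0,\mu)=\sum_k\beta^{k-1}A_{t-k}$, where $A_s=a_1'D_s(\mu)$. For $s\in\mathcal S$, $e^{|A_s|}\le Cw_s^{2\alpha}$. For $s\notin\mathcal S$, $A_s=-2\alpha\mu/\epsilon_s+O(b^2/\epsilon_s^2)$.

By (1.4) with $r=8$, w.h.p. no window of length $k_n$ contains three elements of $\mathcal S$. Elements of $\mathcal S$ at lags beyond $k_n$ contribute at most $1\wedge CX_t$ to $|d_t|$. For the at most two others, we use
$$e^{v|A|+v'|A'|}\le1+ve^{2|A|}+v'e^{2|A'|},\qquad v,v'\in[0,1].$$
This gives
$$e^{-d_t}=1+\Lambda_t+O(X_t+F_{t,2}),\qquad\Lambda_t=2\alpha\mu\sum_{t-k\notin\mathcal S}\frac{\beta^{k-1}}{\epsilon_{t-k}},$$
with $|\Lambda_t|\le CF_{t,1}\le C$. Consequently

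$$\tilde\eta_t^2=\eta_t^2(1+\Lambda_t)+O\{(1+\eta_t^2)(X_t+F_{t,2}+|m_t|+\rho^t)\}.\tag{B.2}$$

Put $\delta_t=X_t+F_{t,1}+|m_t|+\rho^t$. Both $|e^{-x/2}-1|$ and its square are at most $|e^{-x}-1|$, so

$$|\tilde\eta_t^2-\eta_t^2|+|\tilde\eta_t-\eta_t|+|\tilde\eta_t-\eta_t|^2\le C(1+\eta_t^2)\delta_t.\tag{B.3}$$

***iii)*** We have $\|\nabla h_t(\theta_0,\mu)\|\le C\log n$ and
$$\|\nabla h_t(\theta_0,\mu)-\nabla h_t\|\le C(X_t\log n+F_{t,1}+\rho^t).$$
Thus (B.1) and (B.2) give
$$-\nabla L_n(\theta_0,\mu)=\sum(\eta_t^2-1+\eta_t^2\Lambda_t)\nabla h_t+O_P(\sqrt n\log n)=2\alpha\mu T_n+O_P(\sqrt n\log n),$$
where
$$T_n=\sum_{s<n}\frac{1_{\{|\epsilon_s|>b\}}}{\epsilon_s}\sum_{k\ge1}\beta^{k-1}\eta_{s+k}^2\nabla h_{s+k}$$
no longer involves $\mu$. The terms with $s+k>n$ add only $O_P(1)$ to $\mu T_n$.

Let $\mathbf e_\pm$ be the unit vector of the coordinate $\alpha_\pm$, so that $\mathbf e=\mathbf e_+-\mathbf e_-$. In the forward recursion from time $s$, the coefficient of $\log\epsilon_s^2$ in $h_{s+j}$ is $\alpha(\alpha+\beta)^{j-1}$, whatever the signs. Hence, with $\pm$ the sign of $\epsilon_s$,
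$$\nabla h_{s+k}=(\beta^{k-1}\mathbf e_\pm+P_{s,k})\log\epsilon_s^2+R_{s,k}^\pm.$$
Here $P_{s,k}$ is uniformly bounded and depends only on $\eta_{s+1},\dots,\eta_{s+k-1}$. The vectors $R_{s,k}^\pm$ are independent of $\eta_s$, with moments bounded uniformly in $k$. Integrating over $\eta_s$ first shows that they contribute $O_P(n\log n)$ to $T_n$.

Let $\phi(x)=x^{-1}\log x^2\,1_{\{|x|>b\}}$, so that $E\phi^2(\epsilon_s)=O(\sqrt n\log^2n)$. After centering given $\mathcal F_{s-1}$, the variables
$$\phi(\epsilon_s)\eta_{s+k}^2(\beta^{k-1}\mathbf e_\pm+P_{s,k})$$
are uncorrelated at lags beyond $k$. The centered variables therefore contribute $O_P(n^{3/4}\log n)$ in total. Since $f$ is Lipschitz,
$$E\{\phi(\epsilon_s)1_{\{\pm\epsilon_s>0\}}\mid\mathcal F_{s-1}\}=\mp f(0)\sigma_s^{-1}\log^2b+O(1+\sigma_s^{-2}).$$
The leading terms containing $P_{s,k}$ cancel between the two signs. As $\log^2b\sim\frac14\log^2n$, the ergodic theorem gives

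$$-\frac{\nabla L_n(\theta_0,\mu)}{\sqrt n\log^2n}=-\frac{\lambda\alpha}{2(1-\beta^2)}\,\sqrt n\mu\ \mathbf e+o_P(1).\tag{B.4}$$

***iv)*** By (B.1), (B.3) and (1.6), $L_n(\theta_0,\mu)-L_n^0\prec\sqrt n$. Lemma 2.1 then gives $\theta_n(\mu)\in V_n$ w.h.p.

The same bounds show that $n^{-1}\sum|\eta_t(\theta,\mu)-\eta_t|^4\prec n^{-1/2}$ on $V_n$. The first two derivatives of $h_t(\theta,\mu)$ are $\prec1$, and their average distance to their stationary versions at $\theta_0$ is $\prec n^{-1/5}$. By Hölder's inequality, averages of products of at most four residuals and of such derivatives converge to their stationary means, uniformly on $V_n$.

Hence $n^{-1}\nabla^2L_n(\theta,\mu)\to J$ uniformly on $V_n$, and (B.4) yields (4.1). Likewise $\hat\kappa_4$, $\hat J$, $\hat\Sigma_1$ and $\hat\Sigma_2$ are consistent. The derivatives in $\theta$ of $S_n/\sqrt n$ and $R_n/\sqrt n$ converge uniformly to $\Omega$ and $-\Gamma$.

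At $\theta_0$, (B.3) shows that $S_n$ and $R_n$ differ from their stationary martingale versions by at most
$$Cn^{-1/2}\sum\chi_t(\delta_t+\delta_t^2)+o_P(1)=O_P(\log n).$$
Therefore, at $\theta_n(\mu)$,
$$S_n=\Omega\sqrt n\{\theta_n(\mu)-\theta_0\}+o_P(\log^2n),\qquad R_n=-\Gamma\sqrt n\{\theta_n(\mu)-\theta_0\}+o_P(\log^2n).$$
The joint limit of the three statistics follows. We have $C_1>0$ because $\mathbf e'J^{-1}\mathbf e>0$. Further, $C_2>0$ if and only if $\Omega J^{-1}\mathbf e\ne0$, and $C_3>0$ if and only if $\Gamma J^{-1}\mathbf e\ne0$.

***v)*** Let $\pi=P(\eta_t<0)$ and
$$g_t=1_{\{\eta_t<0\}}-\pi,\qquad l_t=\log\eta_t^2-E(\log\eta_t^2\mid g_t),\qquad\varrho=\frac{Eg_tl_t^2}{El_t^2}\in(-\pi,1-\pi).$$
Define
$$o_t=(g_t-\varrho)l_t+g_t(h_t-Eh_t),\qquad O_t=\sum_{k\ge1}\beta^{k-1}o_{t-k}.$$

The sequence $(o_t)$ is a nondegenerate martingale difference, orthogonal to $1$, $g_s$ and $l_s$ for all $s$. Since $\alpha_+=\alpha_-$, both $h_s$ and $\log\epsilon_s^2$ are linear processes in $(g,l)$, so $o_t$ is orthogonal to them as well.

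The variable $1_{\{\epsilon_s<0\}}\log\epsilon_s^2-o_s$ is a linear combination of $1,g_s,l_s,h_s$, all of which are linear functions of $Z_{s+1}$. It follows that $O_t$ is a linear function of $\nabla h_t$, and that $EO_t\nabla h_t=-(EO_t^2)\,\mathbf e$. In other words,
$$\mathbf e'J^{-1}\nabla h_t=-O_t/EO_t^2.$$

The second component of $\Omega J^{-1}\mathbf e$ is thus $-E(\eta_t^-o_t)/Eo_t^2$, and
$$E(\eta_t^-o_t)=\pi(1-\pi-\varrho)\operatorname{Cov}(|\eta_t|,\log\eta_t^2\mid\eta_t<0)>0.$$
Hence $C_2>0$.

The $j$th component of $\Gamma J^{-1}\mathbf e$ is $-\beta^{j-1}E(\eta_t^2o_t)/EO_t^2$. Let $b_+$ and $b_-$ be the two regression slopes in the theorem. Since $E\{(g_t-\varrho)l_t^2\}=0$,
$$E(\eta_t^2o_t)=(b_--b_+)(1-\pi-\varrho)E\big(l_t^21_{\{\eta_t<0\}}\big).$$
This vanishes exactly when $b_+=b_-$. $\Box$
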